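# The Critical Sample Size of Variable-Sample Simulated Annealing on Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simulated annealing for minimizing an expectation when each comparison uses a fresh average of $N_k$ observations. The domain is compact and convex, the objective is Lipschitz, and the proposals are local, with densities bounded above and below. The noise has a uniformly bounded exponential moment and a continuous variance. We show that the sampling error acts as a local temperature $\bar s(x)/\sqrt{N_k\log N_k}$, where $\bar s(x)$ is the largest standard deviation of a comparison along the level set through $x$. For regular, nondegenerate schedules and all but countably many proposal radii, the algorithm satisfies a Hajek-type theorem for an explicit *distorted objective*, whose global minimizers may differ from the true ones.

This determines the critical sample size. Let $T_k=\Lambda/\log k$ and $N_k\sim\kappa(\log k)^2/\log\log k$. The algorithm converges on every problem of depth less than $\Lambda$ and comparison variance at most $\sigma^2$ if and only if $\kappa\ge\sigma^2/(2\Lambda^2)$. Below this threshold it can converge to a non-optimal point, although its estimators are strongly consistent.

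**Keywords:** stochastic optimization, variable-sample methods, simulated annealing, large deviations, metastability.

## 1 Introduction

Many models in optimization under uncertainty have the form

$$\min_{x\in X}\ \{g(x):=\mathbb E\,G(x,\omega)\},\tag{1.1}$$

where $G$ can be simulated but $g$ cannot be computed. A *variable-sample* method runs a deterministic search algorithm and, at iteration $k$, replaces $g$ by an average over a new sample of size $N_k$. The main design question is how slowly $N_k$ may grow.

For simulated annealing with temperatures $T_k$, this question has been studied mostly on finite sets. Without noise, Hajek [10] showed that $T_k=\Lambda/\log k$ gives convergence exactly when $\Lambda$ is at least the depth of the deepest non-global well. Gelfand and Mitter [7] allowed Gaussian noise of standard deviation $o(T_k)$, which corresponds to $N_kT_k^2\to\infty$. Gutjahr and Pflug [9] treated other noise laws, with $N_k$ of order $k^{2+\delta}$.

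Our starting point is the paper of Homem-de-Mello [11], who obtained the schedule $k^{2+\delta}$ under moment conditions alone. He also showed that, for bounded noise, the much weaker condition

$$\sum_k\alpha^{N_k}<\infty\quad\text{for all }\alpha\in(0,1)\tag{1.2}$$

makes the estimators strongly consistent. He argued that an algorithm needs more than consistency, and left rates of convergence open. Bouttier and Gavra [3] obtained rates for bounded noise with $N_k$ of order $k^\alpha$, $\alpha>0$, again on finite sets. Shah [15] reduced the sampling effort by storing an average for each state.

On continuous domains, Rubenthaler, Rydén and Wiktorsson [14], Ghate and Smith [8] and Zhou and Jiang [16] analyze noisy searches whose proposals reach the whole domain. Such searches have no barriers to cross. We know of no sharp sample-size condition for local proposals, nor of a description of the limit when the sample is too small.

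We obtain both, under Assumptions B1–B3 of section 3. Let $\bar s(x)$ be the largest standard deviation of a comparison between two neighboring points of the part of $\{g=g(x)\}$ that can be reached from $x$ by level moves. Theorem 3.1 shows that the algorithm behaves as if its temperature at $x$ were

$$\max\Big\{T_k,\ \frac{\bar s(x)}{\sqrt{N_k\log N_k}}\Big\}.\tag{1.3}$$

More precisely, dividing the increments of $g$ by this temperature and rescaling defines a function $W$ on $X$. With slow enough cooling the algorithm minimizes $W$, and the critical cooling constant is the depth of $W$. Corollary 3.1 deduces that the critical sample size for logarithmic cooling is

$$N_k\sim\frac{\sigma^2}{2\,T_k^2\log(1/T_k)}.\tag{1.4}$$

At this size the standard error exceeds the temperature by the unbounded factor $\sqrt{2\log(1/T_k)}$, yet convergence still holds. On the other hand, $N_k=\lceil(\log k)^{3/2}\rceil$ satisfies (1.2) and can lead to the wrong point.

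A heuristic explains (1.3). A move that raises $g$ by about $\delta$ is proposed with probability of order $\delta$. It is mistaken for an improvement with probability about $e^{-N\delta^2/(2s^2)}$. Climbing by such moves therefore costs $[\log(1/\delta)+N\delta^2/(2s^2)]/\delta$ per unit of height, and the minimum over $\delta$ is asymptotic to $\sqrt{N\log N}/s$. Level moves are almost free, so the climb takes place wherever the noise is largest.

Several related ideas are known. Ball, Fink and Bowler [2] proposed using sampling noise as a temperature, and [17] studies this effect for a diffusion approximation of zeroth-order gradient descent. That a position-dependent temperature can reorder wells goes back to Landauer [12]; Azizian et al. [1] prove such a result for stochastic gradient descent. Our proofs use embedded chains in the manner of Freidlin and Wentzell [6] and the stability levels of Manzo et al. [13]. See Catoni [4] for the finite-state theory.

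Section 2 proves a convergence theorem for Markov chains that satisfy three short-time estimates, with no reversibility assumption. Section 3 constructs $W$, verifies those estimates and derives (1.4). Section 4 lists what remains open.

## 2 Chains with an effective energy

Throughout, $X\subset\mathbb R^m$ is compact and convex with nonempty interior, and $\rho>0$ is fixed. Balls and neighborhoods are taken relative to $X$. Two points are *neighbors* if $|x-y|<\rho$. A *path* is a finite sequence in which consecutive points are neighbors. The *depth* of a continuous function $W$ is

$$d(W)=\sup_{x\in X}\ \inf\big\{\max_iW(x_i)-W(x)\big\},$$

where the infimum is over paths $(x_i)$ from $x$ to a global minimizer of $W$. We set $1/0=\infty$.

A positive sequence $\{b_k\}$ is *regular* if it is nondecreasing and unbounded and $b_{2k}/b_k\to1$. In that case $b_k=o(k)$.

In this section $\{b_k\}$ is regular, $W$ is continuous with $\min W=0$, and $\{Z_k\}$ is a time-inhomogeneous Markov chain on $X$ whose consecutive states are neighbors. We write $P_{k,x}$ for its law given $Z_k=x$.

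Define the *cost* $Q(x,y)$ as the infimum of the numbers $q\ge0$ with the following property. For each neighborhood $O$ of $y$ and each $\varepsilon>0$, there is a neighborhood $O'$ of $x$ such that, for all large $k$,

$$\inf_{x'\in O'}P_{k,x'}\big(Z_j\in O\text{ for some }k<j\le k+\varepsilon b_k\big)\ge e^{-b_k(q+\varepsilon)}.$$

The strong Markov property and regularity give $Q(x,z)\le Q(x,y)+Q(y,z)$.

**Assumption A1:** For all $C,\varepsilon>0$ and all large $k$, we have for every $x$ and $u$

$$P_{k,x}\Big(\max_{k\le j\le k+Cb_k}W(Z_j)\ge u\Big)\le e^{-b_k(u-W(x)-\varepsilon)}.$$

**Assumption A2:** $Q(x,y)\le[W(y)-W(x)]^+$ for all neighbors $x,y$.

**Assumption A3:** For each $\eta>0$ there is $c>0$ such that, for all large $k$ and all $x$, we have $P_{k,x}(Z_{k+1}\in A)\ge c\operatorname{vol}(A)$ for every Borel set $A$ of neighbors of $x$ on which $W\le W(x)-\eta$.

These assumptions are in force for the rest of the section.

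### 2.1 Reduction to finitely many wells

Cover $X$ by open balls $C_1,\dots,C_n$ of radius $\rho/3$, and set

$$w_i=\inf_{C_i}W,\qquad h_{ij}=\inf\{\max(W(x),W(y)):x\in C_i,\ y\in C_j,\ |x-y|<\rho\},$$

with $\inf\emptyset=\infty$. Let $H_{ij}$ be the minimum, over sequences of indices from $i$ to $j$, of the largest $h$ along the sequence. Thus $H_{ii}=w_i$, and $H_{ij}<\infty$ because $X$ is connected.

Every path from $C_i$ to $C_j$ reaches the level $H_{ij}$. Conversely, all points in the closure of one ball are neighbors, so a sequence of indices can be realized by a path. Hence

$$d(W)=\max_i\ \min_{j:\,w_j=0}(H_{ij}-w_i).\tag{2.1}$$

For $\eta>0$ let $B_i=\{x\in C_i:W(x)<w_i+\eta\}$ and $B=\bigcup_iB_i$. A point of $C_i\setminus B$ lies at least $\eta/2$ above the nonempty open set $\{y\in C_i:W(y)<w_i+\eta/2\}$. By A3, there is therefore $\pi>0$ such that, at every late time, the chain enters $B$ from any point outside $B$ with probability at least $\pi$.

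We observe the chain at random times. Given a starting time, let $t_0$ be the first time it is in $B$. Given $t_r$, draw $L_r$ uniformly from $\{1,\dots,\lceil b_{t_r}\rceil\}$, and let $t_{r+1}$ be the first time $\ge t_r+L_r$ at which the chain is in $B$. Choose a label $Y_r$ uniformly among the $i$ with $Z_{t_r}\in B_i$. Let $\mathcal F_r$ be the history up to and including $Y_r$.

**Lemma 2.1** *Let $\varepsilon>0$ and $\eta=\varepsilon/4$. If the starting time is large enough, then on $\{Y_r=i\}$, with $b=b_{t_r}$, we have for all $u$ and $j$*

$$P\Big(\max_{t_r\le k\le t_{r+1}}W(Z_k)\ge u\,\Big|\,\mathcal F_r\Big)\le e^{-b(u-w_i-\varepsilon)},\tag{2.2}$$

$$P(Y_{r+1}=j\mid\mathcal F_r)\ge e^{-b(h_{ij}-w_i+\varepsilon)},\tag{2.3}$$

$$\mathbb E(t_{r+1}-t_r\mid\mathcal F_r)\le2b.\tag{2.4}$$

**Proof:** The wait after time $t_r+L_r$ has a geometric tail with ratio $1-\pi$. This gives (2.4). It also gives a constant $C$ such that $t_{r+1}-t_r\le Cb$, except with probability at most $e^{-b\max W}$. By A1, the left side of (2.2) is then at most $2e^{-b(u-w_i-2\eta)}$ when $u\le\max W$. It is zero otherwise, so (2.2) follows.

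For (2.3) we may assume $h_{ij}<\infty$. Choose neighbors $x_1\in C_i$ and $x_2\in C_j$ at which $W\le h_{ij}+\eta$, and choose $y\in B_j$ with $W(y)\le W(x_2)$. For $x$ in the closure of $B_i$, A2 along the path $x,x_1,x_2,y$ gives $Q(x,y)\le h_{ij}-w_i+\eta$. By compactness, from every point of $B_i$ the chain visits $B_j$ within $b$ steps with probability at least $e^{-b(h_{ij}-w_i+2\eta)}$. Given this event, $L_r$ selects the first such visit and the label is $j$ with probability at least $1/(n\lceil b\rceil)$. ∎

### 2.2 Bounds on escape and return

For an interval $I$ of integers, write $\Gamma_V(I)=\sum_{k\in I}e^{-Vb_k}$.

**Lemma 2.2** *Fix a finite set of levels and $\varepsilon>0$. There are $\eta>0$ and $k_0$ such that the following hold for every finite interval $I$ with first element $k_1\ge k_0$.*

*(a) For each of the fixed levels $u$, each $i$ and each $x\in B_i$,*

$$P_{k_1,x}\Big(\max_{k\in I}W(Z_k)\ge u\Big)\le\Gamma_{u-w_i-\varepsilon}(I).$$

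*(b) Let $V\ge0$. Let $S$ be a set of indices such that every $j$ has some $i\in S$ with $H_{ij}\le w_j+V$. Then, for every $x\in X$,*

$$P_{k_1,x}\Big(Z_k\notin\bigcup_{i\in S}B_i\text{ for all }k\in I\Big)\le3\exp(-\Gamma_{V+\varepsilon}(I)/4).$$

**Proof:** Choose $\varepsilon_1\le\varepsilon/(4n)$ so small that $3n\varepsilon_1<u-h_{ij}$ whenever $u$ is a fixed level and $h_{ij}<u$. We use Lemma 2.1 with $\varepsilon_1$.

*A drift inequality.* Starting from a nonempty set $S_0$ of indices, add the others one at a time as in Prim's algorithm. That is, let

$$v_l=\min\{h_{ij}:i\in S_{l-1},\ j\notin S_{l-1}\},$$

let $j_l$ be a minimizing $j$, and put $S_l=S_{l-1}\cup\{j_l\}$. Give $j_l$ rank $l$, give the elements of $S_0$ rank $0$, and let $K_r$ be the rank of $Y_r$.

Suppose $Y_r=j$ and $K_r=q$, and write $b=b_{t_r}$. A passage from rank less than $l$ to rank at least $l$ must reach the level $v_l$. So (2.2) and (2.3) give

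$$\begin{aligned}P(K_{r+1}\ge l\mid\mathcal F_r)&\le e^{-b(v_l-w_j-\varepsilon_1)}&&(l>q),\\ P(K_{r+1}<q\mid\mathcal F_r)&\ge\tfrac34e^{-b(v_q-w_j+\varepsilon_1)}&&(q\ge1).\end{aligned}\tag{2.5}$$

Take numbers $\alpha_l\ge v_l$ with $\alpha_{l+1}\ge\alpha_l+3\varepsilon_1$, and put

$$M_r=\sum_{l=1}^{K_r}\exp\big(-b_{t_r}(\alpha_l-v_l)\big)\in[0,n].$$

Each summand is nonincreasing in $b_{t_r}$, and $b_{t_{r+1}}\ge b$. Thus (2.5) implies

$$\mathbb E(M_{r+1}-M_r\mid\mathcal F_r)\le\sum_{l>q}e^{-b(\alpha_l-w_j-\varepsilon_1)}-\tfrac34e^{-b(\alpha_q-w_j+\varepsilon_1)}\mathbf 1_{q\ge1}.$$

Once $ne^{-b\varepsilon_1}\le1/4$, this yields

$$\mathbb E(M_{r+1}-M_r\mid\mathcal F_r)\le\begin{cases}-\frac12e^{-b(\alpha_q-w_j+\varepsilon_1)},&q\ge1,\\ n\,e^{-b(\alpha_1-w_j-\varepsilon_1)},&q=0.\end{cases}\tag{2.6}$$

*Part (a).* Take $S_0=\{i\}$ and prescribe $Y_0=i$. Let $l^*$ be the first $l$ with $v_l\ge u$, or $l^*=n$ if there is none. Redefine $v_{l^*}=u$. If $W$ reaches $u$ during $[t_r,t_{r+1}]$, redefine $K_{r+1}=l^*$ and stop. Until then all ranks are less than $l^*$.

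The first bound in (2.5) still holds for $l\le l^*$. The second also holds: we have $u\ge v_q+3\varepsilon_1$, so by (2.2) stopping removes at most a fraction $e^{-b\varepsilon_1}$ of the lower bound (2.3).

Take $\alpha_l=u-3\varepsilon_1(l^*-l)$, which is at least $v_l$ by the choice of $\varepsilon_1$. Then $M_0=0$, and $M_r\ge1$ when $K_r=l^*$. Sum (2.6) over those $r$, before stopping, for which $t_r\in I$. The times $t_r$ are distinct, so the probability in (a) is at most

$$n\,\Gamma_{u-w_i-3n\varepsilon_1}(I)\le\Gamma_{u-w_i-\varepsilon}(I).$$

*Part (b).* Take $S_0=S$ and $\mu_l=\min\{w_j:j\notin S_{l-1}\}$, which is nondecreasing in $l$. The hypothesis, applied to an index attaining $\mu_l$, gives $v_l\le\mu_l+V$. So we may take $\alpha_l=\mu_l+V+3\varepsilon_1l$. At positive ranks, the drift (2.6) is then at most $-\frac12e^{-b(V+3n\varepsilon_1)}$. If $r^*$ is the first $r$ with $K_r=0$, it follows that

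$$\mathbb E\sum_{r<r^*}\exp\big(-b_{t_r}(V+3n\varepsilon_1)\big)\le2n.$$

By (2.4), for large $k_0$,

$$\mathbb E\big(\Gamma_{V+\varepsilon}([t_r,t_{r+1}))\mid\mathcal F_r\big)\le2be^{-b(V+\varepsilon)}\le\frac1{4n}e^{-b(V+3n\varepsilon_1)}.$$

The wait for $t_0$ contributes at most $1/2$ in expectation. Hence the expected value of $\Gamma_{V+\varepsilon}$ accumulated before the first visit to $\bigcup_{i\in S}B_i$ is at most $1$, from any starting point.

By Markov's inequality, an interval on which $\Gamma_{V+\varepsilon}\ge3$ contains no visit with probability at most $1/3$. The interval $I$ contains at least $\lfloor\Gamma_{V+\varepsilon}(I)/4\rfloor$ disjoint such intervals, and the Markov property gives (b). ∎

### 2.3 Convergence

**Theorem 2.1** *Suppose that A1–A3 hold. The following statements hold for every initial state.*

*(a) If $\liminf b_k/\log k<1/d(W)$, then $W(Z_k)\to0$ in probability.*

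*(b) If $\limsup b_k/\log k<1/d(W)$, then $P(W(Z_k)\ge h)\le e^{-(h-o(1))b_k}$ for each $h>0$.*

*(c) If $\liminf b_k/\log k>1/d(W)$, then for some $h>0$, with positive probability, $W(Z_k)\ge h$ for all large $k$.*

**Proof:** Fix $d>d(W)$, $h>0$ and $0<\varepsilon<(d-d(W))/2$. We claim that, if $k'$ is large and $\Gamma_d([k',k])\ge1$, then for all $x$

$$P_{k',x}(W(Z_k)\ge h)\le e^{-b(h-4(n+1)\varepsilon)},\qquad b:=b_{k'}.\tag{2.7}$$

Define the stability level of $j$ by $V_j=\min\{H_{ij}:w_i<w_j\}-w_j$, with $V_j=\infty$ when $w_j=0$. By (2.1), each finite $V_j$ is at most $d(W)$.

For any $V\ge0$, the set $S=\{i:V_i>V\}$ satisfies the hypothesis of Lemma 2.2(b). Indeed, from $j\notin S$ we can pass to an index with smaller $w$ without exceeding the level $w_j+V$, and we repeat this until we reach $S$. We apply Lemma 2.2 with the levels $h$ and $w_j+V_j$, for $V_j<\infty$.

List $0$ and the finite stability levels as $0=V^1<\dots<V^p$, so that $p\le n+1$. Put $I_0=\{k\}$. Let $J_q$ be the shortest interval immediately preceding $I_{q-1}$ with $\Gamma_{V^q+\varepsilon}(J_q)\ge b^2$, and put $I_q=J_q\cup I_{q-1}$. Then

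$$\Gamma_{V^q+\varepsilon}(I_q)\le q(b^2+1)+1<e^{\varepsilon b}.\tag{2.8}$$

Since $\Gamma_{V^q+\varepsilon}([k',k])\ge e^{\varepsilon b}$, these intervals exist and lie in $[k',k]$.

If $V_j=V^q$, let $E_j$ be the event that the chain visits $B_j$ during $I_{q-1}$. If $w_j=0$, let $E_j$ be the sure event. Add one more index $*$, with $w_*=h$, $V_*=0$ and $E_*=\{W(Z_k)\ge h\}$.

Let $V_j=V^q$. Except with probability $3e^{-b^2/4}$, during $J_q$ the chain visits some $B_i$ with $V_i>V^q$. Such a visit implies $E_i$.

Condition on the history up to the first visit to $B_i$ during $J_q$. If $w_j-w_i\ge2\varepsilon$, then $E_j$ requires the chain to reach the level $w_j+V_j$ in the remainder of $I_q$. By Lemma 2.2(a) and (2.8), this has probability at most

$$\Gamma_{w_j+V_j-w_i-\varepsilon}(I_q)\le e^{-b(w_j-w_i-2\varepsilon)}\,\Gamma_{V^q+\varepsilon}(I_q)\le e^{-b(w_j-w_i-3\varepsilon)}.$$

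If $w_j-w_i<2\varepsilon$, the last bound exceeds $1$ and holds trivially. Therefore

$$P(E_j)\le3e^{-b^2/4}+\sum_{i:\,V_i>V_j}P(E_i)\,e^{-b(w_j-w_i-3\varepsilon)}.$$

Downward induction on $q$ gives $P(E_j)\le e^{-b(w_j-4(p-q+1)\varepsilon)}$. The case $j=*$ is (2.7).

In case (a), there is $d>d(W)$ with $ke^{-db_k}$ unbounded. By monotonicity, $\sum_ke^{-db_k}=\infty$. In (2.7), take $\varepsilon$ small, let $k\to\infty$, and then let $k'\to\infty$.

In case (b), take $k'=\lceil k/2\rceil$ and $d$ close to $d(W)$. Then $\Gamma_d([k',k])\to\infty$ and $b_{k'}\sim b_k$, so (2.7) applies with $\varepsilon$ arbitrarily small.

In case (c), $\sum_ke^{-(d(W)-\varepsilon)b_k}<\infty$ for some $\varepsilon>0$. Let $i$ attain the maximum in (2.1). By (2.3), the chain visits $B_i$ after any prescribed time with positive probability. If the visit is late enough, Lemma 2.2(a) shows that, with probability at least $1/2$, the chain never again reaches the level $w_i+d(W)$. It then never enters a ball $C_j$ with $w_j=0$, so $W(Z_k)\ge\min\{w_j:w_j>0\}$ from then on. ∎

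## 3 Simulated Annealing

### 3.1 Description of the algorithm

One observation of a comparison is $D(x,y)=G(y,\omega')-G(x,\omega)$. Here $\omega$ and $\omega'$ may be independent, equal, or coupled in some other fixed way. The mean of $D(x,y)$ is $\Delta(x,y)=g(y)-g(x)$, and its standard deviation is denoted by $s(x,y)$.

**Algorithm.** Choose $Z_0\in X$. For $k=0,1,\dots$:

1. Draw a candidate $y$ from a density $p_k(Z_k,\cdot)$.
2. Average $N_k$ new independent copies of $D(Z_k,y)$ to obtain $\bar D$.
3. With probability $\exp(-[\bar D]^+/T_k)$, set $Z_{k+1}=y$. Otherwise set $Z_{k+1}=Z_k$.

The density may have mass less than one, in which case the remaining mass corresponds to staying put. We allow $T_k=0$, meaning that $y$ is accepted exactly when $\bar D\le0$. Write $a_k(x,y)$ for the acceptance probability averaged over the sample. All probabilities below include the randomness of the samples.

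**Assumption B1:** The function $g$ is $L$-Lipschitz. There are constants $0<p_-\le p_+$ such that $p_-\le p_k(x,y)\le p_+$ for neighbors, and $p_k(x,y)=0$ otherwise. The function $s$ is continuous and symmetric on $X\times X$. For some $\lambda_0>0$,

$$\sup_{x,y}\mathbb E\,e^{\lambda_0|D(x,y)-\Delta(x,y)|}<\infty.$$

**Assumption B2:** There are a regular sequence $\{b_k\}$ and constants $\tau,\nu\in[0,\infty)$ such that

$$b_kT_k\to\tau,\qquad\frac{b_k^2}{2N_k\log b_k}\to\nu^2.$$

The function $\theta(s):=\max(\tau,\nu s)$ satisfies $\theta(\min s)>0$.

The proposals need not be reversible or convergent. The sequence $\{b_k\}$ only fixes a scale. The usual choices are $b_k=1/T_k$, for which $\tau=1$, and $b_k=\sqrt{N_k\log N_k}$, for which $\nu=1$. Under B2 we have $b_k/\sqrt{N_k\log N_k}\to\nu$, so $\theta(\bar s(x))$ is the limit of $b_k$ times the temperature (1.3).

### 3.2 The distorted objective

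The *level class* of $x$ is the set of points joined to $x$ by a path on which $g$ is constant. Define

$$\bar s(x)=\sup\{s(u,v):u,v\text{ are neighbors in the level class of }x\},$$

where $u=v$ is allowed. Define $\bar s^+(x)$ in the same way, but with $|u-v|\le\rho$ in place of $|u-v|<\rho$, both in the paths and in the supremum.

**Assumption B3:** For almost every $t$, we have $\theta(\bar s)=\theta(\bar s^+)$ on $\{g=t\}$.

This is automatic if $s$ is constant or if $\nu\max s\le\tau$. Put

$$c(x)=1/\theta(\bar s(x)),\qquad c_-=1/\theta(\max s),\qquad c_+=1/\theta(\min s).$$

Call a set *small* if it is compact and convex with diameter less than $\rho$. Points of a small set $U$ that have the same value of $g$ lie in one level class. Hence, on $U$, we can write $\bar s=\bar s_U\circ g$ and $c=c_U\circ g$.

These functions are Borel. Indeed, $\{\bar s>a\}$ is a countable union of projections of relatively open subsets of compact sets. It is therefore $\sigma$-compact, and so is its image under $g$ after intersecting with $U$.

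**Lemma 3.1** *(a) For given $g$ and $s$, B3 holds for all but countably many $\rho$.*

*(b) For each Borel set $F\subset\mathbb R$ there is a Lipschitz function $W_F$ on $X$, unique up to a constant, such that for all neighbors $x,y$*

$$W_F(y)-W_F(x)=\int_{g(x)}^{g(y)}\mathbf 1_F(t)\,c_{[x,y]}(t)\,dt.\tag{3.1}$$

**Proof:** (a) Showing the radius as a subscript, we have $\bar s_\rho\le\bar s^+_\rho\le\bar s_{\rho'}$ for $\rho<\rho'$. Fix $\rho_0>0$ and cover $X$ by finitely many compact convex sets $U$ of diameter less than $\rho_0$. The function

$$\rho\mapsto\sum_U\int_{g(U)}\bar s_{\rho,U}(t)\,dt$$

is nondecreasing on $(\rho_0,\infty)$. At each of its continuity points, $\bar s=\bar s^+$ on almost every level. Now let $\rho_0\to0$ along a sequence.

(b) Call the right side of (3.1) the increment from $x$ to $y$. The increments around a small triangle $U$, possibly degenerate, sum to zero, because all three are integrals of the same function $\mathbf 1_Fc_U$. By convexity, any closed path can be filled in with small triangles. So the increments along any closed path sum to zero, and summing increments from a base point defines $W_F$. It is $c_+L$-Lipschitz. ∎

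The *distorted objective* is $W:=W_{\mathbb R}$, normalized by $\min W=0$. Informally,

$$dW=\frac{dg}{\max(\tau,\ \nu\,\bar s(x))}.$$

For neighbors with $\Delta(x,y)\ge0$, we have $c_-\Delta\le W(y)-W(x)\le c_+\Delta$. Thus $W$ and $g$ have the same local minimizers, although they may rank them differently.

### 3.3 Convergence of the algorithm

We now verify A1–A3 for $W$, assuming B1–B3. In the next three lemmas $b=b_k$, the index $k$ is large, and all estimates are uniform over times $j\in[k,2k]$. By regularity, $bT_j\to\tau$ and $b^2/(2N_j\log b)\to\nu^2$ uniformly over these times.

**Lemma 3.2** *(a) Fix $\gamma\in(0,1)$. There is a constant $C$ such that, for neighbors with $\Delta=\Delta(x,y)>0$,*

$$a_j(x,y)\le b^\gamma e^{-\gamma b\Delta/\theta(s(x,y))}\qquad\text{and}\qquad a_j(x,y)\le b^Ce^{-\gamma c_+b\Delta}.$$

*(b) Fix $\varepsilon>0$ and $s_0\ge0$ with $\theta(s_0)>0$. There is $M>0$ such that, with $\delta=M(\log b)/b$,*

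$$\delta\,a_j(x,y)\ge\exp\big(-b\delta\,(1/\theta(s_0)+\varepsilon)\big)$$

*for all neighbors with $\Delta(x,y)\le\delta$ and $s(x,y)\ge s_0$.*

**Proof:** Write $N=N_j$, $s=s(x,y)$ and $\bar D=\Delta+\bar\xi$.

(a) Let $\lambda=\gamma cb$ with $0<c\le c_+$. Since $c_+\tau\le1$, we have $\lambda T_j\le1$, and hence $e^{-[z]^+/T_j}\le e^{-\lambda z}$ for all $z$. Also $\lambda/N\to0$. By B1, the logarithmic moment generating function of $D-\Delta$ is $z^2s^2/2+O(|z|^3)$ near zero, uniformly in $x$ and $y$. Therefore

$$a_j(x,y)\le e^{-\lambda\Delta}\,\mathbb Ee^{-\lambda\bar\xi}\le\exp\big(-\gamma cb\Delta+(\gamma^2c^2s^2\nu^2+o(1))\log b\big).$$

The first bound follows with $c=1/\theta(s)$, because $\nu s\le\theta(s)$ and $\gamma^2<\gamma$. The second follows with $c=c_+$.

(b) Note that $\log(1/\delta)\sim\log b=b\delta/M$.

Suppose first that $\theta(s_0)=\tau$. By Chebyshev's inequality,

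$$a_j(x,y)\ge\tfrac34\exp\big(-(\delta+2\max s/\sqrt N)/T_j\big).$$

Here $1/(T_j\sqrt N)=O(\sqrt{\log b})$. Hence $\delta a_j\ge\exp(-b\delta(1/\tau+1/M+o(1)))$, and any large $M$ will do.

Suppose next that $\theta(s_0)=\nu s_0>\tau$, and let $\Psi$ be the standard normal distribution function. The Berry–Esseen theorem bounds the error of the normal approximation by $C\,\mathbb E|D-\Delta|^3/(s^3\sqrt N)$. So

$$a_j(x,y)\ge P(\bar\xi\le-\delta)\ge\Psi(-\delta\sqrt N/s_0)-O(N^{-1/2}).$$

The two terms on the right are $b^{-M^2/(4\nu^2s_0^2)+o(1)}$ and $O(b^{-1+o(1)})$. For $M<2\nu s_0$ the first dominates, and

$$\delta a_j\ge\exp\Big(-b\delta\Big(\frac1M+\frac M{4\nu^2s_0^2}+o(1)\Big)\Big).$$

As $M\uparrow2\nu s_0$, the sum of the two fractions tends to $1/(\nu s_0)$. ∎

The next proof builds a supermartingale from $W$. It first discards a small set of levels, at which either the noise varies irregularly or too much volume accumulates.

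**Lemma 3.3** *Assumption A1 holds.*

**Proof:** Fix $C,\varepsilon>0$, and choose $\gamma<1$ with $(1-\gamma^3)\max W<\varepsilon/4$. Let $\mu$ be the image under $g$ of Lebesgue measure on $X$. There are a constant $K$ and a compact set $F\subset g(X)$, with $g(X)\setminus F$ of arbitrarily small measure, such that:

1. $\mu([t-r,t+r])\le Kr$ for all $t\in F$ and $r>0$;
2. $\bar s$ is continuous on $g^{-1}(F)$;
3. $\theta(\bar s)=\theta(\bar s^+)$ on $g^{-1}(F)$.

Property 1 comes from the Hardy–Littlewood inequality, by which the levels violating it have measure $O(\mu(\mathbb R)/K)$. Property 2 comes from Lusin's theorem, applied to the functions $\bar s_U$ for a finite cover of $X$ by small sets. Property 3 comes from B3.

Any two points are joined by a path of at most $1+\operatorname{diam}(X)/\rho$ steps. We can therefore choose $F$, and the additive constant in $\Phi:=W_F$, so that $|\Phi-W|\le\varepsilon/4$.

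We claim that there is $\Delta_0>0$ such that, for all neighbors with $0<\Delta(x,y)<\Delta_0$,

$$\Phi(y)-\Phi(x)\le\frac{\Delta(x,y)}{\gamma\,\theta(s(x,y))}.\tag{3.2}$$

If not, (3.1) provides neighbors $x_i,y_i$ with $\Delta(x_i,y_i)\downarrow0$ and points $z_i\in[x_i,y_i]$ such that

$$g(z_i)\in F\cap[g(x_i),g(y_i)],\qquad\theta(\bar s(z_i))<\gamma\,\theta(s(x_i,y_i)).$$

Pass to a subsequence with limits $x,y,z$. These three points have the same level, which belongs to $F$. Moreover $|x-y|\le\rho$ and $z\in[x,y]$, so $s(x,y)\le\bar s^+(z)$. Properties 2 and 3 now give

$$\theta(\bar s(z))\le\gamma\,\theta(s(x,y))\le\gamma\,\theta(\bar s^+(z))=\gamma\,\theta(\bar s(z)),$$

which is a contradiction. This proves (3.2).

Put $c'=(\gamma-\gamma^2)c_-$. For all neighbors with $\Delta>0$,

$$a_j(x,y)\,e^{\gamma^3b(\Phi(y)-\Phi(x))}\le b^\gamma e^{-c'b\Delta}.\tag{3.3}$$

For $\Delta<\Delta_0$, this follows from (3.2) and the first bound in Lemma 3.2(a). For $\Delta\ge\Delta_0$, it follows from $\Phi(y)-\Phi(x)\le c_+\Delta$ and the second bound, whose factor $b^C$ is then absorbed by the exponential.

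Fix $x$. If a neighbor $y$ has $\Phi(y)>\Phi(x)$ and $\Delta(x,y)\le r$, then $\Delta(x,y)>0$ and $[g(x),g(x)+r]$ meets $F$. By property 1, such points $y$ have total volume at most $Kr$. Integrating (3.3) over them gives

$$\mathbb E\big(e^{\gamma^3b(\Phi(Z_{j+1})-\Phi(Z_j))}\mid Z_j=x\big)\le1+\frac{p_+Kb^\gamma}{c'b}=1+o(1).$$

The maximal inequality for nonnegative supermartingales now shows that $W$ reaches $u$ within $Cb$ steps with probability at most

$$(1+o(1))^{Cb}\exp\big(-\gamma^3b(u-W(x)-\varepsilon/2)\big).$$

Only $u\le\max W$ matters, and the first factor is $e^{o(b)}$. By the choice of $\gamma$, A1 follows. ∎

**Lemma 3.4** *Assumption A2 holds.*

**Proof:** Both constructions below use $O(1/\delta)=o(b)$ steps, where $\delta$ comes from Lemma 3.2(b). They therefore respect the time limit in the definition of $Q$.

*Step 1: there is $C_1$ such that $Q(x,y)\le C_1[\Delta(x,y)]^+$ for all neighbors.*

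Use Lemma 3.2(b) with $s_0=\min s$ and $\varepsilon=1$. Since $\log(1/\delta)=O(b\delta)$, there is a constant $C_2$, independent of $x$ and $y$, such that $\delta^ma_j\ge e^{-C_2b\delta}$ for every move with $\Delta\le\delta$.

Let $U$ be a small set that is a neighborhood of $[x,y]$. Let $O'$ and $O$ be balls in $U$ around $x$ and $y$. Suppose the current point is $z\in U$.

If at least half of $O$, by volume, lies in $\{g\le g(z)+\delta\}$, jump into $O$. This has probability at least $e^{-O(\log b)}$.

Otherwise $U$ contains a point of level $g(z)+\delta/2$. By convexity, the points of $U$ within distance $\delta/(4L)$ of it have volume at least a constant times $\delta^m$. Jump to one of them. This has probability at least $e^{-(C_2+1)b\delta}$. It raises $g$ by at least $\delta/4$, and the new level is below $\sup_Og$.

Starting in $O'$, at most $4[\sup_Og-\inf_{O'}g]^+/\delta$ jumps of the second kind are needed. Shrinking $O$ and $O'$ gives the claim with $C_1=4(C_2+1)$. In particular, $Q$ vanishes between points of one level class.

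*Step 2: climbing between two noisy regions.*

Let $U_0,U_1$ be open balls such that all points of $U_0\cup U_1$ are neighbors and $s\ge s_0$ on $U_0\times U_1$, where $\theta(s_0)>0$. Suppose that $[t,t']$ lies in the interior of both $g(U_0)$ and $g(U_1)$. We claim that, for $u,u'\in U_0$ with $g(u)=t$ and $g(u')=t'$,

$$Q(u,u')\le(t'-t)/\theta(s_0).\tag{3.4}$$

Choose $t_1<t$ and $t_2>t'$ in those interiors. We first show that, for $i=0,1$ and all intervals $J\subset[t_1,t_2]$,

$$\operatorname{vol}(U_i\cap g^{-1}(J))\ge\text{const}\cdot|J|.\tag{3.5}$$

Take $z\in U_i$ with $g(z)<t_1$, and a nonempty open set $A\subset U_i$ on which $g>t_2$. For $y\in A$, the set of $\lambda\in[0,1]$ with $g(z+\lambda(y-z))\in J$ has measure at least $|J|/(L\rho)$. It is contained in $[\lambda_1,1]$, where $\lambda_1=(t_1-g(z))/(L\rho)$. Integrating over $y\in A$ and changing variables gives

$$\operatorname{vol}(A)\,|J|/(L\rho)\le\lambda_1^{-m}\operatorname{vol}(U_i\cap g^{-1}(J)),$$

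which is (3.5).

Now let $\varepsilon$ be small, and take $\delta$ from Lemma 3.2(b) for this $s_0$ and $\varepsilon$. Start in $U_0$ at a level within $\varepsilon$ of $t$. Jump back and forth between the two balls, raising $g$ each time by an amount in $[(1-\varepsilon)\delta,\delta]$. By (3.5) and the symmetry of $s$, each jump has probability at least

$$\text{const}\cdot\varepsilon\delta\,\inf a_j\ge\exp\big(-b\delta\,(1/\theta(s_0)+2\varepsilon)\big),$$

where the infimum is over such jumps. After at most $1+(t'-t+2\varepsilon)/((1-\varepsilon)\delta)$ jumps the level exceeds $t'+\varepsilon$. A final downhill jump enters any given neighborhood of $u'$ with probability at least $e^{-O(\log b)}$. Letting $\varepsilon\to0$ proves (3.4).

*Step 3: integration over levels.*

By Step 1 we need only consider neighbors with $g(x)<g(y)$. For $t\in[g(x),g(y)]$, choose $z_t\in[x,y]$ with $g(z_t)=t$, and put $f(t)=Q(x,z_t)$. By Step 1 and the triangle inequality, $f$ is nondecreasing and Lipschitz, $f(g(x))=0$, and $f(g(y))=Q(x,y)$.

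The values that $g$ takes at its local extrema form a countable set. Let $t\in(g(x),g(y))$ lie outside this set. Then, for every ball $U$ centered at a point of level $t$, the interval $g(U)$ contains $t$ in its interior.

Given $\varepsilon>0$, choose neighbors $u,v$ in the level class of $z_t$, and a number $s_0$, such that

$$s\ge s_0\text{ near }(u,v),\qquad1/\theta(s_0)\le c(z_t)+\varepsilon.$$

Join $z_t$ to $u$ by a path at level $t$. Put balls around $v$ and around the points of this path, so small that:

- points of consecutive balls along the path are neighbors;
- points of the ball around $z_t$ are neighbors of every point of $[x,y]$;
- the balls around $u$ and $v$ satisfy the conditions of Step 2.

For $t'$ slightly larger than $t$, each of these balls contains a point of level $t'$. Hence the ball around $u$ contains a point $u'$ in the level class of $z_{t'}$. By Steps 1 and 2,

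$$f(t')\le f(t)+Q(z_t,u)+Q(u,u')+Q(u',z_{t'})\le f(t)+(c(z_t)+\varepsilon)(t'-t).$$

Thus $f'(t)\le c_{[x,y]}(t)$ for almost every $t$. By (3.1), $Q(x,y)\le W(y)-W(x)$. ∎

We can now state the main result.

**Theorem 3.1** *Suppose that B1–B3 hold, and let $W$ be the distorted objective. For every initial point, the variable-sample annealing algorithm has the following properties.*

*(a) If $\liminf b_k/\log k<1/d(W)$, then $Z_k$ converges in probability to the set of global minimizers of $W$.*

*(b) If $\limsup b_k/\log k<1/d(W)$, then $P(W(Z_k)\ge h)\le e^{-(h-o(1))b_k}$ for each $h>0$.*

*(c) If $\liminf b_k/\log k>1/d(W)$, then with positive probability $Z_k$ eventually stays a fixed distance away from the global minimizers of $W$.*

**Proof:** Lemmas 3.3 and 3.4 give A1 and A2. If $y$ is a neighbor of $x$ with $W(y)\le W(x)-\eta$, then $\Delta(x,y)\le-\eta/c_+$. Since $N_k\to\infty$, Chebyshev's inequality gives $a_k(x,y)\ge1/2$ for large $k$. So A3 holds with constant $p_-/2$. The result follows from Theorem 2.1 and the continuity of $W$ on the compact set $X$. ∎

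**Corollary 3.1** *Let $\sigma,\Lambda>0$ and $T_k=\Lambda/\log k$ for $k\ge2$. Let $\{N_k\}$ be regular, and suppose that*

$$\frac{N_k\log\log k}{(\log k)^2}\to\kappa\in[0,\infty].$$

*(a) Suppose $\kappa\ge\sigma^2/(2\Lambda^2)$. Then, for every problem satisfying B1 with $s\le\sigma$ and $d(g)<\Lambda$, and for every $h>0$,*

$$P\big(g(Z_k)\ge\min g+h\big)\le k^{-h/\Lambda+o(1)}.$$

*(b) Suppose $\kappa<\sigma^2/(2\Lambda^2)$. Then there is such a problem, one-dimensional and with Gaussian noise, on which $Z_k$ converges in probability to a point that is not optimal, from every initial point.*

**Proof:** If $\kappa>0$, take $b_k=1/T_k$, so that $\tau=1$ and $\nu^2=1/(2\Lambda^2\kappa)$. If $\kappa=0$, take $b_k=\sqrt{N_k\log N_k}=o(\log k)$, so that $\tau=0$ and $\nu=1$. In either case, the condition in (a) is equivalent to $\nu\sigma\le\tau$.

(a) Here $\theta\equiv1$ on $[0,\sigma]$. Thus B3 holds for every $\rho$, and $W=g-\min g$. Apply Theorem 3.1(b).

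(b) Let $X=[0,3]$, $\rho=1/2$ and $u=\Lambda/2$. Let $g$ be continuous and piecewise linear, with $g(0)=0$, $g=u$ on $[1,2]$, and $g(3)=u'\in(0,u)$. Then $d(g)=u-u'<\Lambda$, and $0$ is the only optimal point.

Observe $g$ with independent centered Gaussian errors. Their variance is $\sigma^2/2$ on $[0,1]$, is $\sigma^2/8$ on $[2,3]$, and is linear in between. Then $\sigma/2\le s\le\sigma$, so B1 and B2 hold.

Below the level $u$, each level class is a single point. Hence $\bar s=\bar s^+=\sigma$ on $[0,1)$ and $\bar s=\bar s^+=\sigma/2$ on $(2,3]$. So B3 holds, and

$$W(0)-W(3)=\frac{u-u'}{\theta(\sigma/2)}-\frac u{\theta(\sigma)}.$$

Since $\nu\sigma>\tau$, we have $\theta(\sigma/2)<\theta(\sigma)$. The difference is therefore positive for small $u'$. In that case $3$ is the only global minimizer of $W$, and $d(W)=u/\theta(\sigma)$.

If $\kappa>0$, then $d(W)\le u<\Lambda$. If $\kappa=0$, then $b_k=o(\log k)$. In both cases Theorem 3.1(a) gives $Z_k\to3$ in probability. ∎

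We close with some remarks on these results.

First, the exponent $h/\Lambda$ in Corollary 3.1(a) is the same for all noise levels up to $\sigma$, including zero. It is obtained with $k^{1+o(1)}$ observations in total. Part (b) covers schedules with $N_k/\log k\to\infty$, which satisfy (1.2). On a continuous domain, the view in [11] that consistency is not enough is therefore correct, and (1.4) says how much more is needed.

Second, if $s\equiv\sigma$, then $W$ is a multiple of $g-\min g$. The noise then changes only the temperature. For example, take $T_k\equiv0$, so that the method is local descent on sample averages, and let $\{N_k\}$ be regular. By Theorem 3.1, the method converges to the global optimum if

$$\liminf\frac{\sqrt{N_k\log N_k}}{\log k}<\frac\sigma{d(g)},$$

and it fails with positive probability if the inequality is strictly reversed. For this method it is too large a sample that prevents global convergence.

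Third, with independent sampling at the two points, $\bar s(x)^2$ is twice the maximum of $\operatorname{Var}G$ over the level class of $x$. One noisy region thus heats every level class that passes through it, however small its volume. With common random numbers, $\bar s$ involves only the variances of differences between neighbors of equal expected cost.

## 4 Conclusions

Under B1–B3, we have identified the function that variable-sample annealing minimizes on a continuous domain, together with its critical cooling constant. This gives a necessary and sufficient sample size for logarithmic cooling, including the exact constant, and an upper bound on the error probability.

Some cases remain open. Theorem 3.1 does not cover the boundary $\liminf b_k/\log k=1/d(W)$, the exceptional radii excluded by B3, or noise without an exponential moment. Our statements average over the samples, whereas the analysis in [11] conditions on them, and the conditional threshold may be different. The threshold (1.4) also concerns the plain acceptance rule. Rules that correct for the noise, such as the penalty method of Ceperley and Dewing [5], may need fewer samples.

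Finally, the results are asymptotic, and our error terms decay slowly. Estimates that are explicit in the dimension and the time horizon would be needed to turn the constant in (1.4) into a practical rule.

## References

[1] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis", arXiv:2406.09241, 2024.

[2] R.C. Ball, T.M.A. Fink and N.E. Bowler, "Stochastic annealing", *Physical Review Letters* 91 (2003), 030201.

[3] C. Bouttier and I. Gavra, "Convergence rate of a simulated annealing algorithm with noisy observations", *Journal of Machine Learning Research* 20 (2019), 1–45.

[4] O. Catoni, "Simulated annealing algorithms and Markov chains with rare transitions", in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, 69–119, Springer, 1999.

[5] D.M. Ceperley and M. Dewing, "The penalty method for random walks with uncertain energies", *Journal of Chemical Physics* 110 (1999), 9812–9820.

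[6] M.I. Freidlin and A.D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[7] S.B. Gelfand and S.K. Mitter, "Simulated annealing with noisy or imprecise energy measurements", *Journal of Optimization Theory and Applications* 62 (1989), 49–62.

[8] A. Ghate and R.L. Smith, "Adaptive search with stochastic acceptance probabilities for global optimization", *Operations Research Letters* 36 (2008), 285–290.

[9] W.J. Gutjahr and G.Ch. Pflug, "Simulated annealing for noisy cost functions", *Journal of Global Optimization* 8 (1996), 1–13.

[10] B. Hajek, "Cooling schedules for optimal annealing", *Mathematics of Operations Research* 13 (1988), 311–329.

[11] T. Homem-de-Mello, "Variable-sample methods and simulated annealing for discrete stochastic optimization", manuscript, The Ohio State University.

[12] R. Landauer, "Inadequacy of entropy and entropy derivatives in characterizing the steady state", *Physical Review A* 12 (1975), 636–638.

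[13] F. Manzo, F.R. Nardi, E. Olivieri and E. Scoppola, "On the essential features of metastability: tunnelling time and critical configurations", *Journal of Statistical Physics* 115 (2004), 591–642.

[14] S. Rubenthaler, T. Rydén and M. Wiktorsson, "Fast simulated annealing in $\mathbb R^d$ and an application to maximum likelihood estimation", arXiv:math/0609353, 2006.

[15] S.M. Shah, "Making simulated annealing sample efficient for discrete stochastic optimization", arXiv:2009.06188, 2020.

[16] Z. Zhou and X. Jiang, "Blind random search with noisy loss measurements: averaging, thresholding, and almost sure convergence", arXiv:2609.04636, 2026.

[17] "SDE approximation of zeroth-order stochastic gradient descent: finite-time error bound and long-time agreement", arXiv:2612.19924, 2026.
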